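# ON MAXIMIN DISCOUNTING & RAMSEY PATHS: A SHORT SADDLE-POINT ARGUMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article gives a short proof of the main theorem of Drugeon, Ha-Huy & Nguyen on optimal growth under the worst discount factor in a compact interval. The assumptions are theirs: one state variable, a convex and monotone technology with bounded paths, and a payoff that is continuous, strictly concave, monotone, supermodular and bounded from below. The theorem states that the optimal decision rule is stationary, that the maximin and minimax values agree, and that the value solves a max-min Bellman equation. The proof exhibits a saddle point, whose discount factor is the point of the interval nearest to a marginal rate of substitution at the initial state. It uses neither derivatives nor a minimax theorem. At positive initial states it also applies to payoffs unbounded from below.

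**Keywords:** maximin principle, multiple discount factors, saddle point, Bellman equation, supermodularity.

## CONTENTS

1. Introduction
2. The Maximin Problem & its Ramsey Problems
3. The Saddle Point & the Functional Equation
4. Payoffs without a Lower Bound
5. Comparison with the Literature
6. Examples

Appendices A–E: Proofs

## 1. INTRODUCTION

In the discounted growth model of Stokey, Lucas & Prescott [10], a path $\chi=(x_t)_{t\ge0}$ is worth, after normalization,

$$v(\delta,\chi)=(1-\delta)\sum_{t=0}^{\infty}\delta^tV(x_t,x_{t+1}),$$

and Bellman's equation reduces its maximization to a two-period problem. A planner who hesitates between the discount factors of an interval $\mathcal D$ may instead maximize $\inf_{\delta\in\mathcal D}v(\delta,\chi)$. This criterion is not recursive, since a path and its tail need not have the same worst factor.

Drugeon, Ha-Huy & Nguyen [5, Theorem 1] proved that dynamic programming nevertheless applies to one-dimensional concave supermodular models. They start from the solution $W$ of a max-min functional equation. They show that $W$ is concave and that its policy is monotone, and then that the resulting path solves a fixed discount, or *Ramsey*, problem.

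This article proves the same theorem, under the same assumptions, by choosing the Ramsey problem first. There are three steps.

(i) A Ramsey path is monotone. One supporting-plane inequality gives a threshold $\psi(x_0)$ such that the path is nondecreasing if $\delta\ge\psi(x_0)$ and nonincreasing if $\delta\le\psi(x_0)$.

(ii) Let $\delta^*$ be the point of $\mathcal D$ nearest to $\psi(x_0)$, and follow its Ramsey path. A larger factor is then available only if the future is at least as good as the present, and a smaller one only in the opposite case. Hence $\delta^*$ is a worst factor at every date.

(iii) The maximin value function thus lies below the Ramsey value function and touches it along this path. It inherits a Bellman equation and an optimal policy from that contact.

Nothing is needed about $W$ beyond its definition as the fixed point of a contraction, and no result of [5] is used.

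Section 2 states the assumptions and carries out step (i). Section 3 contains the other two steps and the theorem. Section 4 removes the lower bound on the payoff, Section 5 discusses earlier work, and Section 6 gives two examples. The proof of the main theorem occupies Appendices A–D.

## 2. THE MAXIMIN PROBLEM & ITS RAMSEY PROBLEMS

The technology is a correspondence $\Gamma$ from $\mathbb R_+$ to $\mathbb R_+$ with graph $\Omega$, and the payoff is a function $V:\Omega\to\mathbb R\cup\{-\infty\}$. Let $\Pi(x_0)$ be the set of paths from $x_0$ with $x_{t+1}\in\Gamma(x_t)$ for all $t$. The tail $(x_t,x_{t+1},\dots)$ of $\chi$ is written $\chi_t$. For $\mathcal D=[\underline\delta,\bar\delta]\subset\,]0,1[$, the maximin problem and the Ramsey problems are

$$J(x_0)=\sup_{\chi\in\Pi(x_0)}\inf_{\delta\in\mathcal D}v(\delta,\chi),\tag{MM}$$

$$J_\delta(x_0)=\sup_{\chi\in\Pi(x_0)}v(\delta,\chi).\tag{$\mathcal R(\delta)$}$$

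The assumptions and their labels are those of [5].

**ASSUMPTION T1.** $\Gamma$ is continuous, with nonempty compact values.

**ASSUMPTION T2.** $\Omega$ is convex.

**ASSUMPTION T3.** $\Gamma(x)\subset\Gamma(x')$ whenever $x\le x'$.

**ASSUMPTION T4.** $x\in\operatorname{int}\Gamma(x)$ for all small $x>0$.

**ASSUMPTION T5.** For some $a\in\,]0,1[$ and $b>0$, one has $y\le ax+b$ on $\Omega$.

**ASSUMPTION V1.** $V$ is continuous.

**ASSUMPTION V2.** $V$ is strictly concave, and in particular finite, on $\operatorname{int}\Omega$.

**ASSUMPTION V3.** $V$ has a finite lower bound.

**ASSUMPTION V4.** $V(x,y)$ increases strictly with $x$ and decreases with $y$.

**ASSUMPTION V5.** $V(x,y)+V(x',y')\ge V(x,y')+V(x',y)$ whenever $x\le x'$, $y\le y'$ and the four points lie in $\Omega$.

Since $\Omega$ is closed, T4 and T3 give $0\in\Gamma(x)$ for all $x$. Hence $\Gamma(x)=[0,f(x)]$, where $f$ is continuous, nondecreasing, and positive for $x>0$. The points with $x>0$ and $0<y<f(x)$ are interior to $\Omega$, and by continuity $V$ is concave on all of $\Omega$. By T5, no feasible path leaves $[0,K]$ when $K\ge b/(1-a)$. The letter $K$ always denotes such a number. Under V3, the functions $V$, $J$ and $J_\delta$ are bounded when states are restricted to $[0,K]$.

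Two textbook facts about a fixed discount factor will be used [10, Theorems 4.2–4.7, applied on $[0,K]$]. Appendix E also proves them directly.

**(R1)** $J_\delta$ is nondecreasing and satisfies

$$J_\delta(x)=\max_{y\in\Gamma(x)}\{(1-\delta)V(x,y)+\delta J_\delta(y)\},\tag{1}$$

with a nonempty compact set of maximizers.

**(R2)** A feasible path solves $\mathcal R(\delta)$ if and only if it attains the maximum in (1) at every date.

The threshold is defined as follows. If $0<x_0<f(x_0)$, then $(x_0,x_0)$ is interior to $\Omega$, so the concave function $V$ has a supporting plane there:

$$V(x,y)\le V(x_0,x_0)+p(x-x_0)-q(y-x_0)\qquad\text{on }\Omega.\tag{2}$$

Fix any such plane. By V4, $p>0$. Put $\psi(x_0)=q/p$, which is $-V_2(x_0,x_0)/V_1(x_0,x_0)$ when $V$ is differentiable. At the remaining states, put $\psi(0)=0$, and $\psi(x_0)=1$ if $x_0>0$ and $f(x_0)\le x_0$.

**LEMMA 1. [THE DIRECTION OF A RAMSEY PATH]** *Assume T1–T5 and V1–V5, and let $x_0\ge0$ and $\delta\in\mathcal D$. Then $\mathcal R(\delta)$ has a solution from $x_0$ that is nondecreasing if $\delta\ge\psi(x_0)$ and nonincreasing if $\delta\le\psi(x_0)$. For $x_0>0$ it has no other solution.*

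## 3. THE SADDLE POINT & THE FUNCTIONAL EQUATION

Given $x_0\ge0$, let

$$\delta^*=\min\big\{\bar\delta,\ \max\{\underline\delta,\psi(x_0)\}\big\},$$

and let $\chi^*$ be the solution of $\mathcal R(\delta^*)$ given by Lemma 1. Write

$$u_t=V(x_t^*,x_{t+1}^*),\qquad w_t=J_{\delta^*}(x_t^*).$$

The next statement says that $\delta^*$ is a worst factor at each date, both for one period and for the whole future.

**PROPOSITION 1. [A SADDLE POINT AT EVERY DATE]** *Assume T1–T5 and V1–V5. For every $x_0\ge0$ and $t\ge0$,*

$$w_t=\min_{\delta\in\mathcal D}\{(1-\delta)u_t+\delta w_{t+1}\},\tag{3}$$

$$w_t=\inf_{\delta\in\mathcal D}v(\delta,\chi_t^*)=J(x_t^*)=\inf_{\delta\in\mathcal D}J_\delta(x_t^*).\tag{4}$$

The functional equation of [5] is $h=\mathcal Th$, where

$$\mathcal Th(x)=\sup_{y\in\Gamma(x)}\min_{\delta\in\mathcal D}\{(1-\delta)V(x,y)+\delta h(y)\}.$$

**LEMMA 2. [THE FIXED POINT]** *Under T1, T5, V1 and V3, the operator $\mathcal T$ has exactly one fixed point $W:\mathbb R_+\to\mathbb R$ that is bounded on bounded sets. This fixed point is continuous.*

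The associated decision rule is

$$\Phi(x)=\operatorname*{argmax}_{y\in\Gamma(x)}\ \min_{\delta\in\mathcal D}\{(1-\delta)V(x,y)+\delta W(y)\}.$$

The following is Theorem 1 of [5], with the meaning of stationarity spelled out and the value identified.

**THEOREM 1. [STATIONARITY & THE MINIMAX EQUALITY]** *Assume T1–T5 and V1–V5, and let $x_0>0$.*

*(i) The set $\Phi(x_0)$ consists of one point $\varphi(x_0)$. The path $\chi^*$ is the only solution of (MM), and each tail $\chi_t^*$ solves (MM) from $x_t^*$. The same rule generates this path at all dates: $\Phi(x_t^*)=\{x_{t+1}^*\}$ for every $t$.*

*(ii) The maximin and minimax values agree, and all the extrema are attained:*

$$J(x_0)=\max_{\chi\in\Pi(x_0)}\min_{\delta\in\mathcal D}v(\delta,\chi)=\min_{\delta\in\mathcal D}\max_{\chi\in\Pi(x_0)}v(\delta,\chi).$$

*(iii) $J(x_0)=W(x_0)=J_{\delta^*}(x_0)$.*

**REMARK 1.** Lemma 1 now describes the optimum, and recovers Proposition 3 of [5]. If $\psi(x_0)<\underline\delta$, it is nondecreasing and solves $\mathcal R(\underline\delta)$. If $\psi(x_0)>\bar\delta$, it is nonincreasing and solves $\mathcal R(\bar\delta)$. Otherwise it is constant and solves $\mathcal R(\psi(x_0))$.

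## 4. PAYOFFS WITHOUT A LOWER BOUND

Without V3 the contraction is lost. In the proof of Theorem 1, however, it serves only to identify $J$ with $W$, and the rest of the argument survives.

**THEOREM 2.** *Assume T1–T5, V1, V2, V4 and V5, and let $x_0>0$. Then parts (i) and (ii) of Theorem 1 hold, with $J$ in place of $W$ in the definition of $\Phi$. Moreover,*

$$J(x_0)=J_{\delta^*}(x_0)=\mathcal TJ(x_0)>-\infty.$$

The corresponding results of [5], Theorem 2 and Proposition 4, require a further Assumption V6: the ratio $-V_2(x,x)/V_1(x,x)$ exists and increases strictly up to the golden rule. In that case $x_0\mapsto J_{\delta^*}(x_0)$ is the function defined there in three pieces. Theorem 2 dispenses with V6, and so allows a Ramsey problem to have several positive steady states. As in [5], uniqueness of the solution to the functional equation is not asserted in this case.

## 5. COMPARISON WITH THE LITERATURE

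### 5.1 Optimization & Dynamic Programming

**DRUGEON, HA-HUY & NGUYEN [5].** Theorem 1 is theirs, and theirs is the only earlier proof known to me. The comparison and the statement numbers refer to the June 2017 manuscript, as I have not consulted the full text of the journal version. The simplification consists in the following replacements.

| Step in [5] | In this article |
|---|---|
| Existence of a maximin path, by compactness and tail estimates (Appendix B) | The path is exhibited |
| Concavity and strict concavity of $W$ (Appendix C) | Not needed |
| Monotonicity of the max-min policy, by local uses of Topkis's theorem in three cases (Appendix D) | One exchange inequality, for a fixed $\delta$ |
| Ramsey optimality of nonconstant paths, by truncation and convex perturbation (Appendix E) | Identity (6) |
| Constant paths, by Euler equations, a passage to the limit and a one-period minimax theorem (Appendix E) | Inequality (5) |

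Several ideas are taken from [5]. It observes that rising paths select $\underline\delta$ and falling paths $\bar\delta$, and its Appendix G iterates a one-period inequality as Appendix B does below. Its Section 7.2 uses the monotonicity of Ramsey paths, though still through the perturbation argument.

The closest antecedent is its Section 4. Under V6, a candidate is assembled there from Ramsey value functions, and is verified by matching derivatives at the junctions, deducing concavity and checking a first-order condition. Here the verification consists of (6) and the inequality $J\le J_{\delta^*}$. This needs no global structure on $\psi$, so that one argument covers both theorems.

**CLASSICAL GROWTH THEORY.** Lemma 1 is made of classical ingredients, and no novelty is claimed for them. The exchange argument goes back to Topkis [11], and monotone optimal paths are studied by Dechert & Nishimura [4], Benhabib & Nishimura [2] and Amir [1]. Summing a supporting-plane inequality along a path is the support-price method surveyed by McKenzie [9]. Kamihigashi & Roy [8] relate the direction of one-sector optimal paths to discounted net returns. Huang, Pouzo & Rodríguez-Clare [7] recently described steady states and basins of attraction through a "locator function" of the primitives, which is close in spirit to the comparison of $\delta$ with $\psi$.

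### 5.2 Decision Theory

**CHAMBERS & ECHENIQUE [3], WAKAI [12].** The criterion in (MM) is axiomatized in [3], and is an analogue for discounting of the maxmin model of Gilboa & Schmeidler [6]. Recursion (3), in which the factor may be chosen anew in each period, is that of Wakai's utility smoothing model. Proposition 1 shows that the two criteria give the same value to every tail of $\chi^*$.

## 6. EXAMPLES

### 6.1 A Cobb–Douglas Technology

Let $\Gamma(x)=[0,x^\alpha]$ and $V(x,y)=U(x^\alpha-y)$, with $0<\alpha<1$. Theorem 1 applies to $U(c)=\sqrt c$, and Theorem 2 to $U(c)=\ln c$. In both cases $\psi(x)=x^{1-\alpha}/\alpha$ on $]0,1[$ and $\psi(x)=1$ for $x\ge1$. Thus $\delta^*$ is the point of $\mathcal D$ nearest to $x_0^{1-\alpha}/\alpha$. This gives the three regimes of [5, Section 7.1] without computing a value function.

### 6.2 A Set of Discount Factors that is not an Interval

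The proof uses that $\mathcal D$ contains $\psi(x_0)$ whenever it has points on both sides of it. The conclusion can fail otherwise.

Take $U(c)=\sqrt c$ above, and $x_0$ such that $\psi=\psi(x_0)\in\,]\underline\delta,\bar\delta[$. By Remark 1, $W(x_0)=V(x_0,x_0)$. Replacing $\mathcal D$ by $\{\underline\delta,\bar\delta\}$ leaves $\mathcal T$ and $W$ unchanged, because the expression minimized is affine in $\delta$. For small $\epsilon>0$, the path $\chi^\epsilon=(x_0,\,x_0-\epsilon\psi,\,x_0+\epsilon,\,x_0,\,x_0,\dots)$ is feasible, and

$$v(\delta,\chi^\epsilon)=V(x_0,x_0)+(1-\delta)\,p\,(\delta-\psi)^2\epsilon+o(\epsilon).$$

The first-order term is positive at both endpoints. Hence $J(x_0)>W(x_0)$ for the two-point set.

## A. PROOF OF LEMMA 1

*Monotonicity.* Let $g(x)$ be the largest maximizer in (1). Suppose that $x<x'$ and $y=g(x)>y'=g(x')$. Both $y$ and $y'$ lie in $[0,f(x)]\subset[0,f(x')]$, and V5 gives

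$$V(x',y)-V(x',y')\ge V(x,y)-V(x,y').$$

As $y$ is at least as good as $y'$ in (1) at $x$, it is so at $x'$ too. This contradicts the definition of $g(x')$. Hence $g$ is nondecreasing, and the path $x_t^*=g^t(x_0)$ is monotone in the direction of its first step. It is optimal by (R2).

*Uniqueness.* Let $x_0>0$, and suppose that another solution $\chi$ first differs from $\chi^*$ at date $t+1$. By (R2), $0\le x_{t+1}<x_{t+1}^*$. The common state $x_t^*$ lies between $x_0$ and $x_{t+1}^*$, so it is positive. The open segment from $(x_t^*,x_{t+1})$ to $(x_t^*,x_{t+1}^*)$ is therefore interior to $\Omega$. By concavity, which is strict at date $t$, the feasible path $(\chi+\chi^*)/2$ is better than both, a contradiction.

*Direction.* If $x_0=0$, the first step cannot go down. If $f(x_0)\le x_0$, it cannot go up. The claim follows in these cases. Otherwise the constant path is feasible, and summing (2) along $\chi^*$ gives

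$$0\le v(\delta,\chi^*)-V(x_0,x_0)\le(1-\delta)\,p\,\big(\delta-\psi(x_0)\big)\sum_{t=0}^{\infty}\delta^t(x_{t+1}^*-x_0).\tag{5}$$

If $\delta>\psi(x_0)$, the sum is nonnegative, so the monotone path $\chi^*$ is nondecreasing. If $\delta<\psi(x_0)$, it is likewise nonincreasing. If $\delta=\psi(x_0)$, the constant path is optimal, and it equals $\chi^*$ by uniqueness. QED

## B. PROOF OF PROPOSITION 1

Let $\delta\in\mathcal D$. By (R2), $w_t=(1-\delta^*)u_t+\delta^*w_{t+1}$, and therefore

$$(1-\delta)u_t+\delta w_{t+1}-w_t=\frac{(\delta-\delta^*)(w_{t+1}-w_t)}{1-\delta^*}.\tag{6}$$

If $\delta>\delta^*$, then $\delta^*<\bar\delta$, so $\delta^*\ge\psi(x_0)$. By Lemma 1 the path $\chi^*$ is nondecreasing, and by (R1) so is $(w_t)$. If $\delta<\delta^*$, then $\delta^*\le\psi(x_0)$ and both sequences are nonincreasing. Thus (6) is nonnegative on $\mathcal D$ and vanishes at $\delta^*$, which proves (3).

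Iterating (3) with a fixed $\delta$ gives

$$w_t\le(1-\delta)\sum_{s=0}^{n-1}\delta^su_{t+s}+\delta^nw_{t+n}.$$

Since $(w_t)$ is bounded from above, $w_t\le v(\delta,\chi_t^*)$ follows in the limit. The definitions of $J$ and $J_\delta$ now give

$$w_t\le\inf_{\delta\in\mathcal D}v(\delta,\chi_t^*)\le J(x_t^*)\le\inf_{\delta\in\mathcal D}J_\delta(x_t^*)\le J_{\delta^*}(x_t^*)=w_t,$$

which proves (4). QED

## C. PROOF OF LEMMA 2

The operator $\mathcal T$ acts on the bounded functions on $[0,K]$ and satisfies $\|\mathcal Th-\mathcal Th'\|_\infty\le\bar\delta\,\|h-h'\|_\infty$. It thus has a unique fixed point there, the uniform limit of $\mathcal T^n0$. This limit is continuous, because $\mathcal T$ preserves continuity by Berge's maximum theorem. By uniqueness, the fixed points for different $K$ agree on their common domains, and they define $W$. QED

## D. PROOF OF THEOREM 1

(ii) This is (4) at $t=0$. The outer extrema are attained at $\chi^*$ and $\delta^*$. The inner ones are attained by the continuity of $v(\cdot,\chi)$ and by Lemma 1.

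(iii) Let $x_0\ge0$. Since $J\le J_{\delta^*}$, every $y\in\Gamma(x_t^*)$ satisfies

$$\min_{\delta\in\mathcal D}\{(1-\delta)V(x_t^*,y)+\delta J(y)\}\le(1-\delta^*)V(x_t^*,y)+\delta^*J_{\delta^*}(y)\le w_t.\tag{7}$$

At $y=x_{t+1}^*$ one has $J(y)=w_{t+1}$ by (4), so the left side equals $w_t$ by (3). Taking $t=0$ gives $\mathcal TJ(x_0)=w_0=J(x_0)$. As $x_0$ is arbitrary and $J$ is bounded on bounded sets, Lemma 2 gives $J=W$.

(i) Let $x_0>0$. By (4), each $\chi_t^*$ solves (MM) from $x_t^*$. Any solution $\chi$ of (MM) from $x_0$ satisfies $v(\delta^*,\chi)\ge J(x_0)=J_{\delta^*}(x_0)$. It therefore solves $\mathcal R(\delta^*)$, and equals $\chi^*$ by Lemma 1.

It was shown in (iii) that $x_{t+1}^*\in\Phi(x_t^*)$. Any $y\in\Phi(x_t^*)$ gives equality throughout (7). By (R1) and (R2), the sequence $(x_0,\dots,x_t^*,y)$ then extends to a solution of $\mathcal R(\delta^*)$, so $y=x_{t+1}^*$ by Lemma 1. QED

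## E. PROOF OF THEOREM 2

*The Ramsey facts.* By V1, $V$ has an upper bound $M$ on $\Omega\cap[0,K]^2$, which also bounds $J_\delta$ on $[0,K]$. For $x\le K$ and $\chi\in\Pi(x)$,

$$v(\delta,\chi)=M-(1-\delta)\sum_{t=0}^\infty\delta^t\big(M-V(x_t,x_{t+1})\big).\tag{8}$$

This is a decreasing limit of continuous functions of $\chi$ with values in $[-\infty,\infty[$. It is thus upper semicontinuous on $\Pi(x)$, which is compact in the product topology. Hence the solutions of $\mathcal R(\delta)$ form a nonempty compact set.

The identity $v(\delta,\chi)=(1-\delta)V(x,x_1)+\delta v(\delta,\chi_1)$ gives (1), and shows that the maximizers are the first steps of these solutions. Raising only the initial term of a path keeps it feasible and does not lower its value, by T3 and V4. This proves (R1).

Let $S=\{x:J_\delta(x)>-\infty\}$. It contains every $x>0$, because for small $\epsilon>0$ the path $(x,\epsilon,\epsilon,\dots)$ uses only the interior points $(x,\epsilon)$ and $(\epsilon,\epsilon)$. A solution from a point of $S$ has finite payoffs and optimal tails, so it stays in $S$ and attains (1) at every date. Conversely, a path that attains (1) at every date satisfies

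$$J_\delta(x_0)\le(1-\delta)\sum_{t<n}\delta^tV(x_t,x_{t+1})+\delta^nM\qquad\text{for all }n,$$

so it is optimal. This proves (R2) on $S$.

*The main argument.* Appendix A applies with $g$ restricted to $S$, which it maps into itself. In the exchange step, $V(x,y)$, $V(x',y')$, $J_\delta(y)$ and $J_\delta(y')$ are finite, and V5 then makes the other two payoffs finite.

For $x_0>0$, all the $u_t$ and $w_t$ are finite and bounded from above, which is all that Appendix B uses. Appendix D then applies with $J$ in place of $W$, once the appeal to Lemma 2 is omitted. Only the attainment of $\inf_\delta v(\delta,\chi)$ needs another reason. If the series in (8) is finite at $\bar\delta$, it converges uniformly on $\mathcal D$ and $v(\cdot,\chi)$ is continuous. Otherwise the infimum is $-\infty$ and is attained at $\bar\delta$. QED
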